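# Dimension-Free Complexity of Stochastic Equilibrium Problems with Quasimonotone Sample Bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies equilibrium problems whose bifunction is an expectation of pseudomonotone or, more generally, quasimonotone bifunctions. Such an expectation need not be quasimonotone or have a Minty solution. We show that the problem can nevertheless be solved to any accuracy with a number of stochastic subgradients that is independent of the dimension. Suppose that the constraint set in $\mathbb R^N$ has diameter $D$ and that the sample subgradient maps are $L$-Lipschitz and bounded by $LD$ on that set. With $\kappa=LD^2/\epsilon$, the logarithm of the oracle complexity of finding an $\epsilon$-solution lies between constant multiples of $\min\{N,\kappa^2\}$ and $\min\{N,\kappa^2\}\log\kappa$. The upper bound is attained by a method with constant step sizes whose arithmetic cost, apart from projections and oracle calls, is linear in $N$ at each fixed accuracy. The lower bound holds even for exact evaluations of finitely many strictly pseudomonotone samples. We also obtain a dimension-free bound for nonsmooth bifunctions. The main tool is a covariance inequality that every quasimonotone map satisfies and that survives expectation.

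**Keywords** oracle complexity · pseudomonotone bifunction · quasimonotone operator · stochastic equilibrium problem · stochastic variational inequality

**Mathematics Subject Classification** 65K15 · 90C15 · 90C33 · 90C60

## 1 Introduction

The equilibrium problem [6] asks for a point $x^\star\in C$ with $f(x^\star,y)\ge0$ for all $y\in C$. Variational inequalities, Nash equilibria, and fixed points can all be written in this form. Without further structure, a constant accuracy already requires exponentially many evaluations in the dimension [12,18].

Iterative methods therefore commonly rely on generalized monotonicity. Subgradient projection methods are available for deterministic problems [15], and stochastic extragradient methods for problems with a pseudomonotone mean operator [14,16]. More recently, the Minty condition has been shown to give polynomial-time solvability [2], and stochastic methods have been analyzed under a weak Minty condition [1]. All of these hypotheses concern the mean problem.

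Iiduka [13] proposed to assume instead that each *sample* is pseudomonotone. This is a natural hypothesis because it can be checked one scenario at a time. However, pseudomonotonicity is lost under addition, so the results above do not apply. The analysis in [13] needs a point that satisfies the Minty inequalities generated by all the samples. Example 2.2 shows that samplewise pseudomonotonicity does not provide such a point, and that parts (ii) and (iii) of [13, Theorem 3.1] fail as stated. This leaves open whether the samplewise hypothesis makes the problem any easier than a general fixed point problem.

We show that it does, and determine by how much. Let $Q$ be the worst-case number of oracle calls needed to find an $\epsilon$-solution with probability $2/3$ in the setting of the abstract. Theorems 3.2 and 4.1 give absolute constants $c,c'>0$ such that
$$
c\min\{N,\kappa^2\}\le\log Q\le c'\min\{N,\kappa^2\}\log\kappa \tag{1}
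$$
whenever $\min\{N,\kappa^2\}$ is large enough. Thus, the samplewise hypothesis replaces the dimension $N$ by an effective dimension of order $\kappa^2$. To our knowledge, no dimension-free bound was previously known for this class.

The main new ingredient is Lemma 3.3. It bounds the negative covariance between a random vector and its image under a quasimonotone map in terms of the *largest eigenvalue* of the vector's covariance matrix, where the Cauchy–Schwarz inequality would give the trace. After regularization, a distribution spread over many directions cannot solve the problem on average. We generate iterates that solve it on average in every Gaussian window of sufficient mass, and deduce that they must cluster.

Several supporting ideas come from earlier work. Solutions on average are the expected variational inequalities of [19]. Combining learners through a fixed point follows [5,11]; see [10] for recent developments. The weight update is from [7], and indexing learners by their mistakes is from [4]. Reducing covariance by tilting appears in [9], and the functional in Lemma 3.4 has the form of the entropy in [8].

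Our second contribution is the lower bound in (1). It adapts the hidden paths of [12,18] so that the hard operator in dimension $d$ becomes an average of strictly pseudomonotone maps at a loss of only $\sqrt d$ in scale.

Section 2 states the problem. Section 3 presents and analyzes the method, Section 4 proves the lower bound, and Section 5 lists the remaining questions.

## 2 Mathematical preliminaries

### 2.1 Notation and definitions

The Euclidean norm is $\|\cdot\|$, the closed ball of radius $r$ about the origin is $B(r)$, and $t_+:=\max\{t,0\}$. We write $P_C$ for the projection onto a closed convex set $C$, and $\mathrm{Cov}(X)$ for the covariance matrix of a random vector $X$.

A bifunction $F$ is *pseudomonotone* if $F(x,y)\ge0$ implies $F(y,x)\le0$. It is *strictly pseudomonotone* if the conclusion is strict for $x\ne y$. Both properties imply that $F$ is *quasimonotone*, that is,
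$$
\min\{F(x,y),F(y,x)\}\le0\quad\text{for all }x,y.
$$
A map $a$ has one of these properties if the bifunction $\langle a(x),y-x\rangle$ has it.

We use the following case of [17, Theorem 3.5]. If $\zeta_1,\dots,\zeta_T$ are martingale differences in a Euclidean space and $\|\zeta_n\|\le b$, then
$$
\mathbb P\Big[\Big\|\sum_{n=1}^T\zeta_n\Big\|\ge t\Big]\le2\exp\Big(-\frac{t^2}{2Tb^2}\Big)\qquad(t>0). \tag{2}
$$

### 2.2 Stochastic equilibrium problem with examples

**Assumption 2.1**

(A1) $C\subset\mathbb R^N$ is nonempty, compact, and convex, with diameter at most $D$.

(A2) $F\colon\mathbb R^N\times\mathbb R^N\times\Xi\to\mathbb R$ is measurable. Each $F((\cdot,\cdot);\xi)$ vanishes on the diagonal, is convex in its second argument, and is quasimonotone. The mean $f(x,y):=\mathbb E[F((x,y);\xi)]$ is finite.

(A3) Independent copies $\xi_1,\xi_2,\dots$ of $\xi$ are available. An oracle returns a measurable selection $a(x;\xi)\in\partial F((x,\cdot);\xi)(x)$, with $\|a(x;\xi)\|\le M$ for $x\in C$.

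The next condition is used only where stated.

**Assumption 2.2** Each $a(\cdot;\xi)$ is $L$-Lipschitz on $\mathbb R^N$.

**Problem 2.1** *Given $\epsilon>0$, find an $\epsilon$-solution, that is, a point $x\in C$ with $f(x,y)\ge-\epsilon$ for all $y\in C$.*

The set of exact solutions is denoted by $\mathrm{EP}(C,f)$. Put $A(x):=\mathbb E[a(x;\xi)]$. The subgradient inequality gives $F((x,y);\xi)\ge\langle a(x;\xi),y-x\rangle$. Hence each $a(\cdot;\xi)$ is quasimonotone, and
$$
f(x,y)\ge\langle A(x),y-x\rangle. \tag{3}
$$

Stochastic variational inequalities correspond to $F((x,y);\xi)=\langle a(x;\xi),y-x\rangle$. Admissible samples include gradients of quasiconvex losses, and monotone maps multiplied by nonnegative weights that depend on the decision. The following two examples are of this form, with $C=[-1,1]$ and $\xi$ uniform on $\{-1,1\}$.

**Example 2.1** The maps $a(x;\xi)=2\xi-\sin x$ have constant sign, so they are strictly pseudomonotone. Their mean is $-\sin x$. A Minty solution is a point $u\in C$ with $f(v,u)\le0$ for all $v\in C$. There is none, since $v=1$ forces $u=1$ and $v=-1$ forces $u=-1$.

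**Example 2.2** The maps $a(x;\xi)=x-\xi$ are strongly monotone, and $\mathrm{EP}(C,f)=\{0\}$. Apply [13, Algorithm 1] with step size $1$ and exact inner maximization. The maximizer of $(v-\xi_n)(w_n-v)$ is $v_n=(w_n+\xi_n)/2$, and the update is $w_{n+1}=(w_n+\xi_n)/2$. Almost surely, $(\xi_n)$ contains arbitrarily long runs of each sign, so both $1$ and $-1$ are accumulation points. This contradicts [13, Theorem 3.1(ii), (iii)]. Part (i) of that theorem assumes a common Minty point along the iterates and is not contradicted.

## 3 Localized stochastic subgradient projection method

### 3.1 Algorithm

By translating and rescaling, we assume in the algorithm and its analysis that $0\in C$ and $D=M=1$. This replaces $L$ by $LD/M$ and $\epsilon$ by $\epsilon/(MD)$.

The inputs are $\mu,r\in(0,1]$, a failure probability $\beta\in(0,1)$, and an integer $p\ge2$. Set
$$
\Lambda:=\frac{3p}{r^2},\qquad \delta:=\frac{\mu r^2}{240},\qquad m:=\Big\lceil\frac{18\Lambda^2}{\delta^2}\Big\rceil,\qquad \gamma:=e^{-p-1}\Lambda^{-p/2}.
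$$
Let $T$ be the least positive integer such that
$$
T\ge\frac{4H}{\delta^4\gamma^2},\qquad\text{where }H:=m\log(3T)+\log\frac4\beta. \tag{4}
$$
Let $\Sigma$ be the set of $\sigma\in\{-1,0,1\}^T$ with at most $m$ nonzero entries, so that $|\Sigma|\le(3T)^m$. Define $\varphi(x):=(1,x,\|x\|^2)\in\mathbb R^{N+2}$, and note that $\|\varphi(x)\|^2\le3$ on $C$.

For iterates $w_1,\dots,w_T$, the mass of the Gaussian window $(z,\lambda)$ is
$$
U(z,\lambda):=\frac1T\sum_{n=1}^Te^{-\lambda\|w_n-z\|^2}.
$$
Let $X_{z,\lambda}$ be the iterate whose index $n$ is drawn with probability proportional to $e^{-\lambda\|w_n-z\|^2}$. Expectations involving $X_{z,\lambda}$ are taken with the iterates held fixed.

**Algorithm 1**

1. For each $\sigma\in\Sigma$, set $y_1^\sigma:=0\in C$, $\theta_1^\sigma:=0\in\mathbb R^{N+2}$, and $\pi_1^\sigma:=1$. Perform steps 2–4 for $n=1,\dots,T$.
2. Define
$$
k_n^\sigma(x):=e^{-\langle\theta_n^\sigma,\varphi(x)\rangle_+},\qquad
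\Psi_n(x):=\frac{\sum_\sigma\pi_n^\sigma k_n^\sigma(x)\,y_n^\sigma}{\sum_\sigma\pi_n^\sigma k_n^\sigma(x)}.
$$
Find $w_n\in C$ with $\|w_n-\Psi_n(w_n)\|\le\delta/2$ (inexact step).
3. Compute $g_n:=a(w_n;\xi_n)+\mu w_n$.
4. For each $\sigma$, write $k_n^\sigma:=k_n^\sigma(w_n)$ and set
$$
\begin{aligned}
y_{n+1}^\sigma&:=P_C\big(y_n^\sigma-\delta k_n^\sigma g_n\big),\\
\pi_{n+1}^\sigma&:=\pi_n^\sigma\big[1+\delta k_n^\sigma\big(\langle g_n,w_n-y_n^\sigma\rangle-\delta\big)\big],\\
\theta_{n+1}^\sigma&:=\theta_n^\sigma+\tfrac{\delta}{3}\sigma_n\varphi(w_n).
\end{aligned}
$$
5. Return an iterate $\hat w\in\{w_1,\dots,w_T\}$ that maximizes $U(\cdot,\Lambda)$ among the iterates.

Each $\sigma$ runs a stochastic subgradient projection method inside its own moving window. An iteration makes one oracle call, and the output is the iterate around which the others are densest.

### 3.2 Convergence analysis of Algorithm 1

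Assumption 2.1 is in force throughout. We first show that the inexact step is a finite search.

**Lemma 3.1** *Algorithm 1 is well defined. With $J:=\lceil(6m/\delta)^2\rceil$, some average of $J$ of the points $y_n^\sigma$, with repetitions allowed, satisfies step 2.*

*Proof* We have $\|g_n\|\le2$, so $|\langle g_n,w_n-y_n^\sigma\rangle-\delta|\le3$ and the weights $\pi_n^\sigma$ remain positive.

The map $\varphi$ is $\sqrt5$-Lipschitz on $C$, and $\|\theta_n^\sigma\|\le m\delta$. Hence $\log k_n^\sigma(\cdot)$ is $m$-Lipschitz on $C$. Changing the logarithms of positive weights by at most $t$ changes the normalized weights by at most $2t$ in $\ell^1$. Therefore, $\Psi_n$ is $2m$-Lipschitz on $C$.

By Brouwer's theorem, $\Psi_n$ has a fixed point $x$, which is a convex combination of the $y_n^\sigma$. We use Maurey's sampling argument, as in [3]. The average of $J$ independent draws from this combination has mean squared distance at most $1/J$ from $x$. Thus, some such average $w$ satisfies $\|w-\Psi_n(w)\|\le(1+2m)/\sqrt J\le\delta/2$. □

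We take $w_n$ to be the first acceptable average in a fixed order. It is then a measurable function of $\xi_1,\dots,\xi_{n-1}$.

Put $A_\mu(x):=A(x)+\mu x$. The next lemma says that every window of sufficient mass solves the regularized problem on average. It does not use quasimonotonicity.

**Lemma 3.2** *With probability at least $1-\beta$, the following holds for all $y,z\in C$ and $\lambda\in(0,\Lambda]$ with $U(z,\lambda)\ge\gamma$:*
$$
\mathbb E\big\langle A_\mu(X_{z,\lambda}),X_{z,\lambda}-y\big\rangle\le19\delta. \tag{5}
$$

*Proof* Step 2 and $\|g_n\|\le2$ give
$$
\sum_\sigma(\pi_{n+1}^\sigma-\pi_n^\sigma)=\delta\Big(\sum_\sigma\pi_n^\sigma k_n^\sigma\Big)\big(\langle g_n,w_n-\Psi_n(w_n)\rangle-\delta\big)\le0.
$$
Hence $\pi_{T+1}^\sigma\le|\Sigma|$. Since $k_n^\sigma\le1$ and $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,
$$
\sum_nk_n^\sigma\big(\langle g_n,w_n-y_n^\sigma\rangle-10\delta\big)\le\frac{\log|\Sigma|}{\delta}.
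$$
The nonexpansivity of $P_C$ gives
$$
\|y_{n+1}^\sigma-y\|^2\le\|y_n^\sigma-y\|^2-2\delta k_n^\sigma\big(\langle g_n,y_n^\sigma-y\rangle-2\delta\big).
$$
Summing this over $n$ and combining the two estimates, we obtain
$$
\sum_nk_n^\sigma\big(\langle g_n,w_n-y\rangle-12\delta\big)\le H/\delta\qquad(\sigma\in\Sigma,\ y\in C). \tag{6}
$$

Let $b_n:=A_\mu(w_n)-g_n$. For fixed $\sigma$, the vectors $k_n^\sigma(b_n,\langle b_n,w_n\rangle)\in\mathbb R^{N+1}$ are martingale differences of squared norm at most $8$. By (2), with probability at least $1-2|\Sigma|e^{-H}\ge1-\beta$, their sum has norm at most $4\sqrt{TH}$ for every $\sigma$. We work on this event. Taking the inner product with $(-y,1)$ and adding (6) yields
$$
\sum_nk_n^\sigma\big(\langle A_\mu(w_n),w_n-y\rangle-12\delta\big)\le H/\delta+6\sqrt{TH}\qquad(\sigma\in\Sigma,\ y\in C). \tag{7}
$$

It remains to show that some $\sigma$ follows the window $(z,\lambda)$. Put $\theta^*:=\lambda(\|z\|^2,-2z,1)$. Then $\langle\theta^*,\varphi(x)\rangle=\lambda\|x-z\|^2$ and $\|\theta^*\|^2\le6\Lambda^2$.

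Given the realized iterates, define $\sigma$ recursively as follows. If $|\langle\theta^*-\theta_n^\sigma,\varphi(w_n)\rangle|>\delta$, let $\sigma_n$ be the sign of this inner product. Otherwise, let $\sigma_n:=0$. Each nonzero entry decreases $\|\theta^*-\theta_n^\sigma\|^2$ by at least $2\delta^2/3-\delta^2/3$. There are thus at most $m$ nonzero entries, and $\sigma\in\Sigma$. Since (7) holds for all elements of $\Sigma$ simultaneously, it applies to this one.

Write $k_n^*:=e^{-\lambda\|w_n-z\|^2}$. If $\sigma_n=0$, then $|k_n^\sigma-k_n^*|\le(e^\delta-1)k_n^*\le2\delta k_n^*$. Consequently,
$$
\sum_n|k_n^\sigma-k_n^*|\le m+2\delta\sum_nk_n^*.
$$
The factor multiplying $k_n^\sigma$ in (7) has absolute value at most $3$. Using $m\le H\le T$ and (4), we get
$$
\sum_nk_n^*\big(\langle A_\mu(w_n),w_n-y\rangle-18\delta\big)\le3m+\frac H\delta+6\sqrt{TH}\le\frac2\delta\sqrt{TH}\le\delta\gamma T.
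$$
Dividing by $\sum_nk_n^*\ge\gamma T$ proves (5). □

We now prove the covariance inequality. Its left-hand side is linear in the map, which allows us to average over $\xi$.

**Lemma 3.3** *Let $a\colon\mathbb R^N\to\mathbb R^N$ be quasimonotone. Let $X$ be a finitely supported random vector with mean $z$ and $\mathrm{Cov}(X)\preceq s^2I$, where $s>0$. Then the following hold:*

(i) $\mathbb E\langle a(X),z-X\rangle\le4s\,(\mathbb E\|a(X)\|^4)^{1/4}$.

(ii) *If $a$ is $L$-Lipschitz, then* $\mathbb E\langle a(X),z-X\rangle\le6Ls\,(\mathbb E\|X-z\|^4)^{1/4}$.

*Proof* We may assume that $z=0$.

(i) Let $u(x):=a(x)/\|a(x)\|$, with $u(x):=0$ if $a(x)=0$, and put $h(x):=\langle u(x),-x\rangle_+$. Fix $t>0$, and let $S:=\{h>t\}$ and $q:=\mathbb P[X\in S]$.

For $x,y\in S$, quasimonotonicity gives either $\langle u(x),y\rangle\le\langle u(x),x\rangle<-t$ or the same statement with $x$ and $y$ exchanged. Thus,
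$$
\langle u(x),y\rangle^2+\langle u(y),x\rangle^2\ge t^2\qquad(x,y\in S).
$$
Integrate over $S\times S$ with respect to two independent copies of $X$. Since $\mathbb E\langle u(x),X\rangle^2\le s^2$ for each fixed $x$, we obtain $t^2q^2\le2qs^2$. Therefore,
$$
\mathbb P[h(X)>t]\le\min\{1,2s^2/t^2\}.
$$
Integrating against $\frac43t^{1/3}\,dt$ gives $\mathbb E[h(X)^{4/3}]\le3(\sqrt2s)^{4/3}\le(4s)^{4/3}$. As $\langle a(x),-x\rangle\le\|a(x)\|h(x)$, Hölder's inequality proves (i).

(ii) Put $\rho:=(\mathbb E\|X\|^4)^{1/4}$ and $b:=a-a(0)$. Let $P$ be the orthogonal projection onto $a(0)^\perp$, and let $Y:=PX$. Since $I-P$ has rank at most one, $\mathbb E\|X-Y\|^2\le s^2$.

On the range of $P$, the map $Pa=Pb$ is quasimonotone and satisfies $\|Pb(x)\|\le L\|x\|$. Part (i), applied in this subspace, gives $\mathbb E\langle b(Y),-Y\rangle\le4Ls\rho$. Moreover,
$$
\begin{aligned}
|\langle b(X),X\rangle-\langle b(Y),Y\rangle|&\le\|b(X)\|\|X-Y\|+\|b(X)-b(Y)\|\|Y\|\\
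&\le2L\|X\|\|X-Y\|,
\end{aligned}
$$
and the last expression has mean at most $2Ls\rho$. Since $\mathbb E\langle a(X),X\rangle=\mathbb E\langle b(X),X\rangle$, (ii) follows. □

The next lemma finds a window to which Lemma 3.3 applies.

**Lemma 3.4** *The function $\lambda^{p/2}U(z,\lambda)$ attains its maximum over $\mathbb R^N\times[0,\Lambda]$ at some $(z,\lambda)\in C\times(0,\Lambda]$. At this point, $X:=X_{z,\lambda}$ and $s^2:=1/(2\lambda)$ satisfy the following:*

(i) $U(z,\lambda)\ge e^p\gamma$, $\ \mathbb E[X]=z$, $\ \mathrm{Cov}(X)\preceq s^2I$, *and* $\mathbb E\|X-z\|^2\le ps^2$.

(ii) *If $\lambda<\Lambda$, then* $\mathbb E\|X-z\|^2=ps^2$ *and* $\mathbb E\|X-z\|^4\le2p^2s^4$.

*Proof* Replacing $z$ by $P_C(z)$ does not decrease $U$, so a maximizer exists in $C\times[0,\Lambda]$. The value at $(w_1,1)$ is at least $e^{-1}$. Hence $\lambda>0$ and $U(z,\lambda)\ge e^{-1}\Lambda^{-p/2}=e^p\gamma$.

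For $G:=\frac p2\log\lambda+\log U$, differentiation gives
$$
\begin{aligned}
\nabla_zG&=2\lambda(\mathbb E[X]-z),&\nabla_z^2G&=4\lambda^2\mathrm{Cov}(X)-2\lambda I,\\
\partial_\lambda G&=ps^2-\mathbb E\|X-z\|^2,\qquad&\partial_\lambda^2G&=\mathrm{Var}(\|X-z\|^2)-2ps^4.
\end{aligned}
$$
At the maximizer, $\nabla_zG=0$, $\nabla_z^2G\preceq0$, and $\partial_\lambda G\ge0$, which proves (i). If $\lambda<\Lambda$, then $\partial_\lambda G=0$ and $\partial_\lambda^2G\le0$. Since $p^2+2p\le2p^2$, this proves (ii). □

Combining these lemmas shows that the iterates cluster near an approximate solution.

**Theorem 3.1** *Suppose that Assumption 2.1 holds together with one of the following conditions:*

(a) $p\ge400/(\mu r)^2$;

(b) *Assumption 2.2 holds and* $p\ge256L^2/\mu^2$;

(c) $p>N$.

*Then, with probability at least $1-\beta$, the output $\hat w$ and $\hat X:=X_{\hat w,\Lambda}$ satisfy*
$$
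\mathbb E\|\hat X-\hat w\|^2\le r^2\quad\text{and}\quad\mathbb E\langle A(\hat X),\hat X-y\rangle\le2\mu\ \text{ for all }y\in C. \tag{8}
$$

*Proof* We work on the event of Lemma 3.2 and take $z,\lambda,s,X$ from Lemma 3.4. We claim that $\lambda=\Lambda$. Suppose otherwise. Then
$$
\mathbb E\|X-z\|^2=ps^2\ge\frac p{2\Lambda}=\frac{r^2}6.
$$
In case (c), this contradicts $\mathrm{Cov}(X)\preceq s^2I$.

In the other two cases, apply Lemma 3.3 to each $a(\cdot;\xi)$ and integrate over $\xi$ with the law of $X$ held fixed. In case (a), we have $\mu ps\ge\mu r\sqrt{p/6}\ge8$, so
$$
\mathbb E\langle A(X),z-X\rangle\le4s\le\tfrac12\mu ps^2.
$$
In case (b),
$$
\mathbb E\langle A(X),z-X\rangle\le6Ls(2p^2s^4)^{1/4}\le8L\sqrt p\,s^2\le\tfrac12\mu ps^2.
$$
Since $\mathbb E\langle X,X-z\rangle=ps^2$, both cases give
$$
\mathbb E\langle A_\mu(X),X-z\rangle\ge\tfrac12\mu ps^2\ge\frac{\mu r^2}{12}=20\delta.
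$$
This contradicts (5) with $y=z$. Hence $\lambda=\Lambda$.

We now pass from $z$ to $\hat w$. The weights defining $X$ are at most one, so $U(x,\Lambda)\ge U(z,\Lambda)\,\mathbb E\,e^{-\Lambda\|X-x\|^2}$ for every $x$. Let $X'$ be an independent copy of $X$. Then $\Lambda\,\mathbb E\|X-X'\|^2\le2\Lambda ps^2=p$, and Jensen's inequality gives
$$
U(\hat w,\Lambda)\ge\mathbb E[U(X',\Lambda)]\ge e^{-p}U(z,\Lambda)\ge\gamma. \tag{9}
$$
Thus, (5) applies to $\hat X$ and yields $\mathbb E\langle A(\hat X),\hat X-y\rangle\le19\delta+\mu\le2\mu$.

Finally, maximality gives $U(\hat w,\Lambda/2)\le2^{p/2}U(z,\Lambda)$. By Jensen's inequality and (9),
$$
\exp\Big(\frac\Lambda2\mathbb E\|\hat X-\hat w\|^2\Big)\le\mathbb E\,e^{\Lambda\|\hat X-\hat w\|^2/2}=\frac{U(\hat w,\Lambda/2)}{U(\hat w,\Lambda)}\le2^{p/2}e^p\le e^{3p/2}.
$$
Therefore, $\mathbb E\|\hat X-\hat w\|^2\le3p/\Lambda=r^2$. □

Case (a) requires no continuity. Adding continuity gives the conclusion sought in [13, Theorem 3.1(ii)].

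**Corollary 3.1** *Suppose that Assumption 2.1 holds and that $f(\cdot,y)$ is continuous on $C$ for each $y\in C$. Let $\hat w_j$ be the output for $\mu=r=1/j$, $\beta=2^{-j}$, and $p=400j^4$. Then, almost surely, every accumulation point of $(\hat w_j)_{j\ge1}$ lies in $\mathrm{EP}(C,f)$.*

*Proof* By the Borel–Cantelli lemma, almost surely (8) holds for all large $j$. If a subsequence of $(\hat w_j)$ converges to $x^\star$, the corresponding $\hat X_j$ converge to $x^\star$ in distribution. By (3) and (8), $\mathbb E[f(\hat X_j,y)]\ge-2/j$. Hence $f(x^\star,y)\ge0$ for every $y\in C$. □

### 3.3 Complexity analysis of Algorithm 1

We state the main result in the original units.

**Theorem 3.2** *Suppose that Assumption 2.1 holds and $MD/\epsilon\ge2$. There is an absolute constant $c_1$ such that the following hold:*

(i) *Suppose that Assumption 2.2 holds, $M\ge LD$, and $\kappa:=LD^2/\epsilon\ge2$. With suitable inputs, Algorithm 1 returns an $\epsilon$-solution with probability at least $1-\beta$ after*
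$$
T\le\exp\Big(c_1\min\{N,\kappa^2\}\log\frac{MD}\epsilon\Big)\log\frac4\beta
$$
*oracle calls.*

(ii) *Suppose instead that $f(\cdot,y)$ is $M$-Lipschitz on $C$ for each $y\in C$. Then the same statement holds with $\kappa^2$ replaced by $(MD/\epsilon)^4$.*

(iii) *In both cases, for $\beta=1/3$, the method uses at most $\exp((MD/\epsilon)^{c_1})$ projections and $N\exp((MD/\epsilon)^{c_1})$ real operations, counting an exponential as one operation.*

*Proof* After normalization, $D=M=1$ and $\epsilon\le1/2$. Take $\mu=r=\epsilon/4$.

In (i), we have $L\le1$ and $\kappa=L/\epsilon$. Take $p:=\min\{N+1,\lceil4096\kappa^2\rceil\}$, so that Theorem 3.1 applies. The function $x\mapsto\langle A(x),x-y\rangle$ is $2$-Lipschitz on $C$. By (8), its value at $\hat w$ is at most $2\mu+2r=\epsilon$. Hence $\hat w$ is an $\epsilon$-solution by (3).

In (ii), take $p:=\min\{N+1,\lceil400(4/\epsilon)^4\rceil\}$. Then (3) and (8) give $f(\hat w,y)\ge\mathbb E[f(\hat X,y)]-r\ge-\epsilon$.

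In both cases, $p$, $\Lambda$, $1/\delta$, $m$, and $J$ are bounded by fixed powers of $1/\epsilon$. Thus, $R:=4/(\delta^4\gamma^2)\le(1/\epsilon)^{\mathcal O(p)}$. Since $\log(3T)\le2\sqrt T$, condition (4) holds as soon as $T\ge16R^2m^2+2R\log(4/\beta)$. This proves the bounds on $T$.

Each iteration performs $|\Sigma|$ projections and tests at most $|\Sigma|^J$ averages, at a cost of $\mathcal O(N(J+|\Sigma|))$ operations each. Step 5 costs $\mathcal O(NT^2)$. As $|\Sigma|\le(3T)^m$, (iii) follows. □

The condition $M\ge LD$ can always be met by enlarging $M$, which enters the exponent in (i) only through a logarithm.

## 4 Lower bound for strictly pseudomonotone samples

### 4.1 A hidden path with bounded coefficients

Fix $d\le N$, $\alpha:=1/128$, and $\tau:=10^{-3}$. Let $W$ be a maximal subset of $\{\pm d^{-1/2}\}^d\times\{0\}^{N-d}$ with $|\langle v,v'\rangle|\le\alpha$ for distinct $v,v'\in W$. By Hoeffding's inequality, each element excludes a fraction at most $2e^{-\alpha^2d/2}$ of the cube. Hence
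$$
|W|\ge\tfrac12e^{\alpha^2d/2}. \tag{10}
$$
Put $S(x):=\{v\in W:\langle x,v\rangle\ge1/4\}$ for $x\in B(2)$, and $S(x):=\emptyset$ otherwise. With $k:=|S(x)|$, we have
$$
\frac k4\le2\Big\|\sum_{v\in S(x)}v\Big\|\le2\sqrt{k+\alpha k^2},
$$
so $|S(x)|\le128$.

Take distinct $v_1,\dots,v_K\in W$, and let $V$ be the matrix with these columns. Let $\Gamma\colon\mathbb R\to\mathbb R^K$ interpolate linearly between $\Gamma(0)=0$ and the basis vectors $\Gamma(i)=\mathbf e_i$ ($1\le i\le K$), and be constant on $(-\infty,0]$ and on $[K,\infty)$. The path $q:=V\Gamma$ is $2$-Lipschitz and lies in $B(1)$.

If $b$ has at most four nonzero entries, then
$$
\|Vb\|\ge\sqrt{1-3\alpha}\,\|b\|\ge\tfrac34\|b\|_\infty. \tag{11}
$$
This implies
$$
\|q(t)-q(t')\|\ge\tfrac14\min\{|t-t'|,1\}\qquad(t,t'\in[0,K]). \tag{12}
$$
Indeed, let $t<t'=i+\eta$, with $i$ an integer and $\eta\in(0,1]$. If $t\ge i$, coordinate $i+1$ of $\Gamma$ changes by $t'-t$. Otherwise, coordinates $i+1$ and $i$ change in absolute value by $\eta$ and $|\min\{i-t,1\}-\eta|$. One of these is at least $\frac13\min\{t'-t,1\}$.

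Define
$$
h(x):=\min_{t\in[0,K]}\|x-q(t)\|,\qquad \omega_t(x):=(3\tau-\|x-q(t)\|)_+.
$$
By (12), the set $I(x):=\{t\in[0,K]:\omega_t(x)>0\}$ has diameter at most $24\tau$. When $h(x)\le2\tau$, define the position of $x$ along the path by
$$
u(x):=\frac{\int_0^Kt\,\omega_t(x)\,dt}{\int_0^K\omega_t(x)\,dt}.
$$
Then $|u(x)-t|\le24\tau$ for all $t\in I(x)$. Finally, set $\Phi_K:=V\phi$, where
$$
\phi(x):=\begin{cases}
\Gamma\big(u(x)+1-3h(x)/\tau\big)&\text{if }h(x)\le\tau,\\
\big(2-h(x)/\tau\big)\,\Gamma\big(u(x)-2\big)&\text{if }\tau\le h(x)\le2\tau,\\
0&\text{if }h(x)\ge2\tau.
\end{cases}
$$
For $j\le K$, let $\Phi_j$ be the map constructed in the same way from $v_1,\dots,v_j$.

**Lemma 4.1** *The following hold:*

(i) *We have $\|\phi(x)\|_1\le1$ and $\|\phi(x)-\phi(x')\|_1\le L_0\|x-x'\|$ for an absolute constant $L_0$, and $\phi$ vanishes outside $B(2)$.*

(ii) *If $\|x-\Phi_K(x)\|<\tau/8$, then $v_K\in S(x)$.*

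(iii) *If $0\le j\le K-2$ and $S(x)$ contains no $v_i$ with $i>j$, then $\Phi_K(x)=\Phi_{j+2}(x)$.*

*Proof* (i) Only the Lipschitz bound needs proof. If $\|x-x'\|\ge\tau$, it follows from $\|\phi\|_1\le1$. If $h(x')\ge2\tau$, it follows from $\|\phi(x)\|_1\le(2-h(x)/\tau)_+\le\|x-x'\|/\tau$, and the case $h(x)\ge2\tau$ is symmetric.

In the remaining case, a parameter $t_0$ attaining $h(x)$ belongs to both $I(x)$ and $I(x')$. Both sets thus lie within $24\tau$ of $t_0$. Write $u-t_0=\int(t-t_0)\omega_t\,dt\big/\int\omega_t\,dt$. At each of $x$ and $x'$, the denominator is at least $\tau^2/8$, because $\omega_t\ge\tau/2$ on an interval of length $\tau/4$. Each $\omega_t$ is $1$-Lipschitz, so $|u(x)-u(x')|$ is at most an absolute multiple of $\|x-x'\|$. The bound follows because $h$ is $1$-Lipschitz and $\Gamma$ is $2$-Lipschitz into $\ell^1$.

(ii) Write $h=h(x)$ and $u=u(x)$. Suppose first that $\tau<h<2\tau$ and $u>2$. Then $\|x-q(u)\|\le50\tau$. The vectors $\Gamma(u)$ and $\Gamma(u-2)$ have disjoint supports, and the first has an entry at least $1/2$. By (11), $\|x-\Phi_K(x)\|\ge3/8-50\tau>\tau/8$, a contradiction.

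In every other case, $\Phi_K(x)$ lies on the path, so $h<\tau/8$. Then $\Phi_K(x)=q(t')$, where $t':=\min\{u+1-3h/\tau,K\}$ belongs to $I(x)$. Since $1-3h/\tau>24\tau$, we must have $t'=K$. Hence $\|x-v_K\|<\tau/8$, and $v_K\in S(x)$.

(iii) Let $t\in I(x)$ with $t\ge1$, and let $i$ be an integer nearest to $t$. Then $x\in B(2)$ and $\langle x,v_i\rangle\ge1/2-\alpha-3\tau>1/4$, so $i\le j$. Hence $I(x)\subset[0,j+1]$. Truncating the path at $j+2$ therefore changes neither $\min\{h(x),3\tau\}$ nor $u(x)$, and $\Gamma$ is evaluated only at arguments at most $j+2$. □

### 4.2 Decomposition into samples and the lower bound

The $\ell^1$ bounds in Lemma 4.1(i) allow us to split $x-\Phi_K(x)$ into samples by coordinates.

**Theorem 4.1** *There is an absolute constant $c_2>0$ with the following property. Let $M\ge LD$, $\kappa:=LD^2/\epsilon$, and $\min\{N,\kappa^2\}\ge1/c_2$. Suppose that a randomized algorithm finds an $\epsilon$-solution with probability at least $1/2$ for every problem satisfying Assumptions 2.1 and 2.2. Then it needs at least*
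$$
\exp\big(c_2\min\{N,\kappa^2\}\big)
$$
*queries in the worst case. This remains true if $C$ is a ball, $\xi$ is uniform on a finite set, all samples are strictly pseudomonotone, and a query at $x\in\mathbb R^N$ reveals $F((x,\cdot);\xi)$ for every $\xi$.*

*Proof* First let $C:=B(1)$ and $\Phi:=\Phi_K$. Let $\xi=(j,\varsigma)$ be uniform on $\{1,\dots,d\}\times\{-1,1\}$, and define
$$
a(x;\xi):=\Big(2-\varsigma\sqrt d\,\langle\Phi(x),\mathbf e_j\rangle\Big)\Big(\varsigma\mathbf e_j+\frac{x}{2\sqrt d}\Big),\qquad F((x,y);\xi):=\langle a(x;\xi),y-x\rangle. \tag{13}
$$
The entries of $\sqrt d\,V$ have absolute value at most one. By Lemma 4.1(i), the scalar factor in (13) lies in $[1,3]$, is $L_0$-Lipschitz, and is constant outside $B(2)$. The vector factor is strongly monotone. Thus, each $a(\cdot;\xi)$ is strictly pseudomonotone on $\mathbb R^N$. For an absolute constant $L_1$, it is also $L_1$-Lipschitz on $\mathbb R^N$ and bounded by $L_1$ on $C$.

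Averaging (13) gives
$$
A(x)=\frac{x-\Phi(x)}{\sqrt d},\qquad f(x,\Phi(x))=-\frac{\|x-\Phi(x)\|^2}{\sqrt d}.
$$
Since $\Phi(x)\in C$, Lemma 4.1(ii) shows that every $\epsilon_d$-solution $x$ satisfies $v_K\in S(x)$, where $\epsilon_d:=\tau^2/(128\sqrt d)$.

Consider an algorithm making $Q$ queries, where $1\le Q\le\sqrt{|W|}/100$, and fix its internal randomness. Put $K:=2Q+1$, and draw $v_1,\dots,v_K$ uniformly from $W$ without replacement. Simulate the algorithm by answering its $n$th query $x_n$ using $\Phi_{2n}$ in (13), and call its output $x_{Q+1}$.

In this simulation, $x_n$ depends only on $v_1,\dots,v_{2n-2}$. Given these vectors, each later $v_i$ is uniform on at least $|W|-K$ elements. Hence the probability that $v_i\in S(x_n)$ for some $n\le Q+1$ and $i>2n-2$ is at most
$$
\frac{128K(Q+1)}{|W|-K}\le\frac{1536\,Q^2}{|W|}<\frac16.
$$
Outside this event, Lemma 4.1(iii) shows that the simulation agrees with the true run. Moreover, $v_K\notin S(x_{Q+1})$, so the output is not an $\epsilon_d$-solution. Averaging over the internal randomness, we find a path on which the algorithm succeeds with probability less than $1/6$.

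Finally, replace $C$ by $B(D/2)$ and $a(x;\xi)$ by $\frac{LD}{2L_1}a(2x/D;\xi)$. The new samples are $L$-Lipschitz and bounded by $M$ on $C$. An $\epsilon$-solution of the new problem corresponds to a $(4L_1/\kappa)$-solution of the old one. The choice
$$
d:=\min\Big\{N,\Big\lfloor\Big(\frac{\tau^2\kappa}{512L_1}\Big)^2\Big\rfloor\Big\}
$$
ensures that $4L_1/\kappa\le\epsilon_d$. The theorem now follows from (10) by taking $c_2$ small enough. □

**Remark 4.1** With $d=N$, the operator $x-\Phi(x)$ is Lipschitz and bounded on $B(1)$ with absolute constants, and the same proof shows that it requires exponentially many queries in $N$ at a constant accuracy, as in [18]. Hence quasimonotonicity of the samples cannot be dropped from Theorem 3.2.

## 5 Conclusion and future work

An expectation of quasimonotone maps may lose quasimonotonicity and all Minty solutions, but it retains a covariance inequality. This is enough to solve the stochastic equilibrium problem with a number of oracle calls independent of both the dimension and the number of scenarios. For Lipschitz samples, Theorems 3.2 and 4.1 determine the logarithm of the complexity up to one logarithmic factor. In particular, no method based on pointwise evaluations has a bound polynomial in $N$ and $1/\epsilon$ for this class. Algorithm 1 serves to establish the complexity and is not intended for practical computation.

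Three questions remain. The first is whether the factor $\log\kappa$ in (1) is necessary. The second is the correct power of $1/\epsilon$ in the exponent for nonsmooth bifunctions, which our results place between $2$ and $4$. The third is whether the arithmetic cost can be reduced to $N$ times a polynomial in the oracle complexity.
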